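# The rows of a Schur–Weyl diagram, to within their fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Donnell and Wright proved that row $k$ of the RSK shape of an $\alpha$-random word of length $n$ on $d$ letters has mean $\alpha_kn\pm2\sqrt{\min\{1,\alpha_kd\}\,n}$. We replace $\alpha_kn$ by an explicit number $\gamma_k$ and reduce the error to
$$O\big(1+\sqrt{\alpha_kn}+((\alpha_k+\dots+\alpha_d)n)^{1/6}\big),$$
with exponential tails. This holds for all $\alpha,d,k,n$, with absolute constants, and the exponents $1/2$ and $1/6$ in the tail bound are optimal. The proof rests on two tools:

- Estimates for the mean and variance of the number of boxes on a diagonal of the Poissonized diagram, with errors bounded by absolute constants.
- A decomposition of that number into independent Bernoulli variables.

As an application, we compute the error of the empirical Young diagram estimator of a quantum spectrum, for every state, up to the classical sampling error.

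## 1 Introduction

The RSK algorithm assigns a Young diagram $\lambda$ to each word in $[d]^n$. Its first row $\lambda_1$ is the length of the longest weakly increasing subsequence. When the letters are drawn independently from $\alpha_1\ge\dots\ge\alpha_d>0$, the law of $\lambda$ is the *Schur–Weyl distribution* $\mathrm{SW}^n(\alpha)$. Write $\alpha_{\ge k}=\alpha_k+\dots+\alpha_d$. The best bounds we know of on individual rows that hold for all parameters are the following.

**Theorem 1.1** ([OW17, Theorems 1.4, 1.5 and Section 4.2]). *Let $\lambda\sim\mathrm{SW}^n(\alpha)$ and $\nu_k=\min\{1,\alpha_kd\}$. Then*
$$\alpha_kn-2\sqrt{\alpha_kkn}\le \mathbf E\lambda_k\le\alpha_kn+2\sqrt{\alpha_{\ge k}n}.$$
*In particular $|\mathbf E\lambda_k-\alpha_kn|\le2\sqrt{\nu_kn}$. Also $\mathbf E(\lambda_k-\alpha_kn)^2=O(\nu_kn)$.*

This error can exceed the binomial error $\sqrt{\alpha_kn}$ by a factor of $\sqrt d$. With the centering $\alpha_kn$ the loss is unavoidable, as the uniform distribution shows. We show that it is a deterministic displacement, which can be computed for every $\alpha$ and $n$.

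### 1.1 A nonasymptotic shape theorem

**Definition 1.2.** Put $a_i=\alpha_in$ and
$$\Phi(z)=z+\sum_{i=1}^d\frac{a_i}{z-a_i},\qquad R(z)=\sum_{i=1}^d\frac{a_i}{|z-a_i|^2}.$$
For real $x$, let $z=z(x)$ be the solution of $\Phi(z)=x$ with $\operatorname{Im}z\ge0$ and $R(z)\le1$. Taking arguments in $[0,\pi]$, set
$$H(x)=\frac1\pi\Big(\operatorname{Im}z+\sum_{i=1}^d\arg(z-a_i)-(x+d)\arg z\Big).$$
For $k\in[d]$, let $x_k$ solve $H(x_k)=k-\frac12$, and put $\gamma_k=x_k+k-\frac12$.

Section 3 shows that these solutions exist and are unique, and that $\gamma_k\ge0$. (If $z=0$, then $x=-d$ and the last term of $H$ is read as zero.) Our main result is the following.

**Theorem 1.3.** *There are absolute constants $C,c>0$ with the following property. Let $\lambda\sim\mathrm{SW}^n(\alpha)$, let $k\in[d]$, and put*
$$\sigma_k^2=1+\min\big\{\gamma_k,\ \alpha_kn+(\alpha_{\ge k}n)^{1/3}\big\}.$$
*Then $\Pr[\,|\lambda_k-\gamma_k|\ge s\sigma_k]\le Ce^{-cs}$ for all $s\ge0$. In particular,*
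$$\mathbf E\lambda_k=\gamma_k\pm O(\sigma_k),\qquad \mathbf E(\lambda_k-\gamma_k)^2=O(\sigma_k^2).$$

The error $\sqrt{\nu_kn}$ of Theorem 1.1 thus becomes $O(1+\sqrt{\alpha_kn}+(\nu_kn)^{1/6})$. No choice of centering allows smaller exponents in the tail or mean-square bound. For fixed distinct $\alpha_i$, row $k$ fluctuates on the scale $\sqrt{\alpha_k(1-\alpha_k)n}$ [ARS88]. For uniform $\alpha$ and $d\to\infty$, the first row fluctuates on the scale $n^{1/6}$ [BDJ99].

The centering itself satisfies the inequalities of Theorem 1.1. So Theorem 1.3 recovers them up to an additive $O(\sigma_k)$.

**Proposition 1.4.** $\ \alpha_kn-2\sqrt{\alpha_kkn}\le\gamma_k\le\alpha_kn+2\sqrt{\alpha_{\ge k}n}$.

We deduce Theorem 1.3 from a sharper result about the *Poissonized model at time $t$*. Here the word has length $\mathrm{Poisson}(t)$, and Definition 1.2 is used with $a_i=\alpha_it$. When $z=z(x)$ is not real, write
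$$v=\operatorname{Im}z,\qquad r=|z|,\qquad\theta=\arg z,\qquad M=v^2|\Phi'(z)|/r. \tag{1}$$

**Theorem 1.5.** *In the Poissonized model, suppose $\gamma_k\in\mathbb Z+\frac12$, and evaluate (1) at $x_k$. Then $M\ge1$, and up to absolute constant factors*
$$\mathbf{Var}\,\lambda_k\asymp\mathbf E(\lambda_k-\gamma_k)^2\asymp\frac{1+\ln M}{\theta^2}.$$

### 1.2 Techniques

For an integer $x$, let $N(x)=\#\{i\ge1:\lambda_i-i\ge x\}$. Then $N(x)\ge k$ if and only if $\lambda_k-k\ge x$. Our first tool compares $N$ with $H$.

**Theorem 1.6.** *In the Poissonized model, let $x$ be an integer.*

1. *If $H(x)$ is at distance at least $\frac16$ from $\mathbb Z$, then $|\mathbf EN(x)-H(x)|\le0.31$.*
2. *In all cases, $|\mathbf EN(x)-H(x)|<\frac23$.*
3. *If $H(x)\in\mathbb Z+\frac12$, then $\mathbf{Var}\,N(x)=\frac1{2\pi^2}\ln M+O(1)$.*

The proof starts from the usual double contour integral. A Taylor expansion at the saddle point would not be uniform in $\alpha$. Instead, we make the exponent exactly quadratic by a conformal change of variables along the whole of the contours. All dependence on $\alpha$ then sits in one univalent function, which the Grunsky and Koebe inequalities control.

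Our second tool, Theorem 5.1, shows that $N(x)$ is distributed as a sum of independent Bernoulli variables, and describes how its law changes with $x$. For Hermitian determinantal kernels the first assertion is standard [HKPV06]. Our kernel is not Hermitian, and we use total positivity instead.

Together the tools determine the order of the largest atom of $\lambda_k$. A log-concavity theorem of Baslingker, Krishnapur and Madiman [BKM24] then gives the tails.

### 1.3 Quantum spectrum estimation

Weak Schur sampling on $n$ copies of a state with spectrum $\alpha$ returns $\lambda\sim\mathrm{SW}^n(\alpha)$. The empirical Young diagram estimator outputs $\lambda/n$ [ARS88, KW01]. Its expected $\ell_2^2$, $\ell_1$ and Hellinger-squared errors are at most $d/n$, $d/\sqrt n$ and $d^2/n$ [OW16, OW17]. Around $\gamma/n$, it attains the rates of a classical empirical distribution.

**Corollary 1.7.** *For $n\ge d$,*
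$$\mathbf E\Big\|\frac{\lambda-\gamma}n\Big\|_2^2=O\Big(\frac1n\Big),\quad \mathbf E\Big\|\frac{\lambda-\gamma}n\Big\|_1=O\Big(\sqrt{\frac dn}\Big),\quad \mathbf E\sum_k\Big(\sqrt{\frac{\lambda_k}n}-\sqrt{\frac{\gamma_k}n}\Big)^2=O\Big(\frac dn\Big).$$

For example, $\mathbf E\|\lambda/n-\alpha\|_1=\|\gamma/n-\alpha\|_1\pm O(\sqrt{d/n})$ for every state. Other estimators are now known to have better worst-case copy complexity [PSTW26, BST26], and we claim no new minimax rate.

### 1.4 Earlier work on the shape

For fixed $\alpha$ and $n\to\infty$, the fluctuations of $\lambda$ are described by Gaussian random matrices [Joh01, ITW01, HX13]. Those limits depend on exact coincidences among the $\alpha_i$, so they are not uniform in $\alpha$. Biane [Bia01] found the limit shape for uniform $\alpha$ and $n\asymp d^2$.

The formula for $H$ is the one predicted by Okounkov's saddle point method [Oko02], in which the particle density is $\frac1\pi\arg z$; see also [BBO15]. The region $R\le1$ comes from Biane's study of free convolution with a semicircle law [Bia97]. Our contribution is an error bound that needs no hypothesis on $\alpha$. Parts of Theorem 1.6 have homogeneous antecedents, for the GUE [GT05, Gus05] and for the Plancherel measure [BS07].

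### 1.5 Organization

Section 2 states the results we quote. Section 3 studies $H$ and $\gamma_k$. Section 4 proves Theorem 1.6. Section 5 proves Theorems 1.5 and 1.3 and Corollary 1.7, using the Bernoulli decomposition, which is proved in Section 6.

## 2 Preliminaries

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. We write $\mathbb H$ for the open upper half-plane and $\mathbb D$ for the unit disk.

Until Section 5.2 we work in the Poissonized model. If letters arrive at rate one, the diagram grows with $t$. Its law at time $t$ is the Schur measure
$$\Pr[\lambda]=e^{-t}s_\lambda(a)\,\frac{\dim\lambda}{|\lambda|!}. \tag{2}$$

**Theorem 2.1** ([Oko01]). *Let $F(z)=e^z\prod_i(1-a_i/z)$. Under (2), the set $\{\lambda_i-i:i\ge1\}$ is determinantal with kernel*
$$K(y,y')=\frac1{(2\pi i)^2}\oint\!\!\oint_{|z|>|w|>a_1}\frac{F(z)}{F(w)}\frac{w^{y'}}{z^{y+1}}\frac{dz\,dw}{z-w}.$$

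**Theorem 2.2** ([BKM24, Theorem 5]). *Under a Schur measure proportional to $s_\lambda(a)s_\lambda(b)$ with $a,b\ge0$, each $\lambda_k$ has a log-concave law.*

This covers (2): take $b$ to be $m$ copies of $1/m$ and let $m\to\infty$.

**Theorem 2.3** (generalized Grunsky inequality; [Hum72], [RSS17, Theorems 2.2, 2.3]). *Let $\psi_1,\dots,\psi_m$ be univalent on $\mathbb D$ with disjoint images, and put*
$$U_{ij}(p,q)=\frac{\psi_i'(p)\psi_j'(q)}{(\psi_i(p)-\psi_j(q))^2}-\frac{\delta_{ij}}{(p-q)^2},\qquad \|\mu\|^2=\iint\frac{d\mu(p)\,\overline{d\mu(q)}}{(1-p\bar q)^2}.$$
*For complex measures $\mu_i,\nu_j$ on $\mathbb D$ that integrate $(1-|p|^2)^{-1}$,*
$$\Big|\sum_{i,j}\iint U_{ij}\,d\mu_i\,d\nu_j\Big|^2\le\sum_i\|\mu_i\|^2\,\sum_j\|\nu_j\|^2 .$$
*In particular, $|U_{ij}(p,q)|\le(1-|p|^2)^{-1}(1-|q|^2)^{-1}$.*

In [RSS17] this appears as the statement that the operator with kernel $U/\pi$ is a contraction on Bergman spaces, for images bounded by disjoint quasicircles. To get the form above, test on reproducing kernels, apply the result to $\psi_i(\rho\,\cdot)$, and let $\rho\uparrow1$.

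We also need two elementary lemmas.

**Lemma 2.4.** *Let $X$ be integer-valued and log-concave, with largest atom $p^*$ at $m^*$. Then:*

1. *$\Pr[X=m]\ge p^*\min\{\Pr[X\le m],\Pr[X\ge m]\}$ for all integers $m$;*
2. *$\Pr[|X-m^*|\ge s]\le2e^{-p^*s}$;*
3. *$p^*\asymp(1+\mathbf{Var}X)^{-1/2}$.*

*Proof.* The ratio $\Pr[X=m]/\Pr[X\ge m]$ is nondecreasing on the support, so it is at least $p^*$ for $m\ge m^*$. This and its mirror image give (1) and (2). Part (3) follows from (2) and Chebyshev's inequality. ∎

A *Bernoulli sum* is a variable distributed as a finite sum of independent $\{0,1\}$ variables. Equivalently, its generating polynomial has only real roots. Its law is log-concave by Newton's inequalities.

**Lemma 2.5.** *If a Bernoulli sum $X$ has mean in $[k-0.9,k-0.1]$, then $\Pr[X\ge k]\gtrsim1$ and $\Pr[X\le k-1]\gtrsim1$.*

*Proof.* Let $Y=X-\mathbf EX$. Then $\mathbf EY^2\ge0.01$, so $\mathbf EY^4\le3(\mathbf EY^2)^2+\mathbf EY^2\lesssim(\mathbf EY^2)^2$. Hölder's inequality gives $\mathbf EY_\pm=\frac12\mathbf E|Y|\gtrsim(\mathbf EY^2)^{1/2}$. Now apply Cauchy–Schwarz. ∎

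## 3 The deterministic diagram

Definition 1.2 makes sense for any positive weights $a_i$, whose sum we call $t$. On $\mathbb H$ put
$$S(z)=z+\sum_i\log(z-a_i)-(x+d)\log z .$$
Then $zS'(z)=\Phi(z)-x$ and $\pi H(x)=\operatorname{Im}S(z(x))$. Direct computation gives
$$\Phi(z)+d=z\,(1-R(z))+|z|^2\sum_i|z-a_i|^{-2}. \tag{3}$$

### 3.1 Existence and monotonicity

**Lemma 3.1.**

1. *The point $z(x)$ exists, is unique, and is continuous in $(x,a)$. Any zero of $S'$ in $\mathbb H$ is simple and equals $z(x)$.*
2. *$H$ is continuous. If $z(x)>0$, then $H(x)=\#\{i:a_i>z(x)\}$. If $z(x)\le0$, then $H(x)=-x$. If $z(x)\in\mathbb H$, then $\partial_xH=-\theta/\pi$ and $t\,\partial_tH=v/\pi$.*
3. *$H$ is nondecreasing in each $a_i$. As a function of $x$ it is nonincreasing and $1$-Lipschitz, and takes each positive non-integer value exactly once.*
4. *For $x\le-d$, $H(x)=-x$. For $x>-d$, $H(x)$ tends to $\max\{0,-x\}$ as $t\to0$, and to $d$ as $t\to\infty$.*

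*Proof.* (1) For real $u$, let $v(u)$ be the least $v\ge0$ with $R(u+iv)\le1$. It is continuous in $u$. By (3), $\Phi(u+iv(u))$ is real, and by Cauchy–Schwarz it is within $\sqrt t$ of $u$. So it takes every real value.

If $z\ne z'$ were two solutions, then $\sum_ia_i/((z-a_i)(z'-a_i))=1$. Hence
$$\sum_ia_i\Big|\frac1{z-a_i}-\frac1{\bar z'-a_i}\Big|^2=R(z)+R(z')-2\le0 .$$
This forces $z=\bar z'$, so both are real and equal, a contradiction. Continuity follows from uniqueness and the bounds $|z-x|\le\sqrt t$ and $|z-a_i|\ge\sqrt{a_i}$.

A zero of $S'$ in $\mathbb H$ has $R=1$ by (3), so it is $z(x)$. There
$$\Phi'(z)=2iv\sum_i\frac{a_i}{|z-a_i|^2(z-a_i)}. \tag{4}$$
This is nonzero, since every summand has negative imaginary part.

(2) The real cases are immediate. In the nonreal case $S'(z(x))=0$, so we may differentiate $S$ with $z$ held fixed. This gives $\partial_xH=-\theta/\pi$ and $\partial_{a_i}H=v/(\pi|z-a_i|^2)$. Summing the latter against $a_i$ gives $v/\pi$.

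(3) As a function of $a_i$, $H$ is continuous and has positive derivative whenever its value is outside a finite set. So it is nondecreasing. The $x$ with $z(x)\le0$ form a left half-line, on which $H=-x$. To the right of it, $H$ has derivative in $(-1,0)$ wherever it is not an integer. Finally $H=0$ for large $x$.

(4) If $x\le-d$, then (3) forces $z(x)\le0$. Let $x>-d$. As $t\to\infty$, $z(x)$ is eventually real and tends to $x+d$. As $t\to0$ with $x\ne0$, it is eventually real and tends to $x$. The case $x=0$ follows by monotonicity in $x$. ∎

### 3.2 Bounding the local scale

Suppose $z=z(x)\in\mathbb H$. Let $\phi_i=\arg(z-a_i)\in(\theta,\pi)$ and $\beta_i=\phi_i-\theta$. Then
$$\sin\phi_i=\frac v{|z-a_i|},\qquad\cot\theta-\cot\phi_i=\frac{a_i}v,\qquad\sin\beta_i=\frac{a_i}r\sin\phi_i .$$
The equations $R(z)=1$ and (3) become
$$v=\sum_i\sin^2\phi_i\,(\cot\theta-\cot\phi_i),\qquad x+d=\sum_i\frac{\sin^2\phi_i}{\sin^2\theta}. \tag{5}$$
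Let $\kappa(y)=y/\sin^2y-\cot y$. It satisfies $\kappa(0+)=0$ and
$$\kappa(y)+\kappa(\pi-y)=\frac\pi{\sin^2y},\qquad \kappa'(y)=\frac{2(\sin y-y\cos y)}{\sin^3y}\asymp(\pi-y)^{-3}.$$
Substituting (5) into the definition of $H$ gives $H=\sum_ih_i$, where
$$\pi h_i=\sin^2\phi_i\,(\kappa(\phi_i)-\kappa(\theta)),\qquad\pi(1-h_i)=\sin^2\phi_i\,(\kappa(\pi-\phi_i)+\kappa(\theta)). \tag{6}$$
It also gives
$$\pi(H+x)=\sum_i\sin^2\phi_i\,(\kappa(\pi-\theta)-\kappa(\pi-\phi_i))\asymp\sum_i\sin^2\phi_i\int_\theta^{\phi_i}\frac{dy}{y^3}. \tag{7}$$
In particular $0<H<d$ and $H+x>0$. It follows that $\gamma_k\ge0$, with strict inequality exactly when $z(x_k)\in\mathbb H$.

**Lemma 3.2.** *Suppose $\gamma_k>0$, and evaluate (1) at $x_k$. Then $M/\theta^2\lesssim\gamma_k\lesssim v/\theta$. If also $M\ge1$, then*
$$\frac{1+\ln M}{\theta^2}\lesssim\min\{\gamma_k,\ a_k+a_{\ge k}^{1/3}\}.$$

*Proof.* By (4), $M\le2\sum_i\sin\beta_i\sin^2\phi_i$. The integral in (7) is at least $\beta_i/(2\pi\theta^2)$ and at most $(\cot\theta-\cot\phi_i)/\theta$. With (5), this proves the first claim.

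The first claim gives the bound by $\gamma_k$. If $r\le2a_k$, it also gives the other bound, because $v/\theta\le r$.

Suppose $r>2a_k$. Since $\kappa'\gtrsim1$, (6) shows that $\sin\beta_i\sin^2\phi_i\lesssim\min\{h_i,1-h_i\}$. Using $\sum_ih_i=k-\frac12$,
$$M\lesssim\sum_{i<k}(1-h_i)+\sum_{i\ge k}h_i\le2\sum_{i\ge k}h_i .$$
For $i\ge k$ we have $a_i\le|z-a_i|$. The triangle with vertices $0,a_i,z$ therefore has $\beta_i\le\min\{\theta,\pi/2\}$. Hence
$$h_i\lesssim\frac{\beta_i\sin^2\phi_i}{(\pi-\phi_i)^3}\asymp\frac{\phi_i^3\sin\beta_i}{\sin\phi_i}\lesssim\frac{\theta^3a_i}r .$$
Also $1=R(z)\ge a_{\ge k}/(3r/2)^2$, so $r\gtrsim\sqrt{a_{\ge k}}$. Therefore $M\lesssim\theta^3\sqrt{a_{\ge k}}$, and $1+\ln M\lesssim M^{2/3}\lesssim\theta^2a_{\ge k}^{1/3}$. ∎

**Lemma 3.3.** *Fix $\alpha$ and $k$. The function $\gamma_k(t)$ is nondecreasing. For each integer $j\ge1$ there is a time $\tau_j$ with $\gamma_k(\tau_j)=j-\frac12$, and $\tau_{j+1}\lesssim\tau_j$.*

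*Proof.* Monotonicity and existence follow from Lemma 3.1(3),(4), with $x=j-k$. For $t\ge\tau_1$, implicit differentiation and Lemma 3.2 give $t\gamma_k'=v/\theta\gtrsim\gamma_k$. Between $\tau_j$ and $\tau_{j+1}$, $\gamma_k$ grows by a factor of at most $3$. ∎

*Proof of Proposition 1.4.* Fix $u>a_k+\sqrt{a_{\ge k}}$ and send $a_1,\dots,a_{k-1}$ to infinity. This can only increase $\gamma_k$. Eventually $R(u)<1$, so $H(\Phi(u))=k-1$. By the Lipschitz property,
$$\gamma_k\le\Phi(u)+k-1\longrightarrow u+\sum_{i\ge k}\frac{a_i}{u-a_i}\le u+\sqrt{a_{\ge k}} .$$

For the lower bound we may assume $a_k>k$. Fix $0<u<a_k-\sqrt{ka_k}$ and send $a_{k+1},\dots,a_d$ to zero. Eventually $R(u)<1$ and $H(\Phi(u))=k$, so
$$\gamma_k\ge\Phi(u)+k\longrightarrow u-\sum_{i\le k}\frac u{a_i-u}\ge u-\sqrt{ka_k}.$$
Optimizing over $u$ gives both bounds. ∎

## 4 Bounding the counting function

### 4.1 A conformal chart

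Suppose that $k\in[d]$, that $x\ge1-k$ is real, and that
$$H(x)=k-1+\omega/\pi,\qquad0<\omega<\pi.$$
Then $z_0=z(x)$ lies in $\mathbb H$. By Section 3.2, every integer $x$ with $H(x)\notin\mathbb Z$ is of this kind. Define an odd function $\zeta$ on $\mathbb D$ by
$$\zeta(p)^2=\log\frac{1-e^{-2i\omega}p^2}{1-p^2}.$$
It maps $\mathbb D$ conformally onto the cross-shaped region $\{\zeta:-\omega<\operatorname{Im}\zeta^2<\pi-\omega\}$.

**Lemma 4.1.** *There is a univalent $\psi:\mathbb D\to\mathbb H$ with $\psi(0)=z_0$ and $S(\psi(p))=S(z_0)+\zeta(p)^2$. It satisfies*
$$M=\sin\omega\cdot\big(2v/|\psi'(0)|\big)^2\ge\sin\omega. \tag{8}$$
*Its image $D$ lies in a horizontal strip. The curve $\psi((-1,1))$ joins $0$ to $+\infty$, and the curve $\psi(e^{i\omega}(-1,1))$ joins $a_k$ to $-\infty$.*

*Proof.* Let $\Sigma$ be the strip $\pi(k-1)<\operatorname{Im}s<\pi k$. At real points other than $0$ and the $a_i$, $\operatorname{Im}S$ lies in $\pi\mathbb Z\cup\{-\pi x\}$, so $S\notin\Sigma$. At $0$, at the $a_i$ and at $\infty$, $|S|\to\infty$. Hence $S$ maps the component $D$ of $S^{-1}(\Sigma)$ containing $z_0$ properly onto $\Sigma$.

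Its only critical point is $z_0$. Over $\Sigma\setminus\{S(z_0)\}$ it is therefore a connected finite covering of a punctured disk, so it is equivalent to a power map. The power is $2$ because $S''(z_0)\ne0$. Thus $\sqrt{S-S(z_0)}$ maps $D$ conformally onto the cross, and this defines $\psi$.

Comparing second derivatives gives $|S''(z_0)||\psi'(0)|^2=4\sin\omega$. Since $M=v^2|S''(z_0)|$, this is the equality in (8). The inequality is the Schwarz lemma. The difference $\operatorname{Im}S-\operatorname{Im}z$ is bounded, so $D$ lies in a strip.

In two opposite arms of the cross, $\operatorname{Re}S\to+\infty$, so $z$ tends to $0$ or to $+\infty$. In the other two, $z$ tends to $-\infty$ or to some $a_i$. Near $a_i$ the limiting values of $\operatorname{Im}S/\pi$ lie between $\#\{j:a_j>a_i\}$ and $\#\{j:a_j\ge a_i\}$, which forces $a_i=a_k$.

Finally, $S$ is injective in $\mathbb H$ near each of $0$, $a_k$ and $\infty$. Indeed, near the first two it is an affine function of the logarithm of a local coordinate, and near $\infty$ we have $S'\to1$. Opposite arms carry the same values of $S$, so they have different ends. ∎

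### 4.2 The mean

Now let $x$ be an integer, and put $f(z)=F(z)z^{-x}=e^{S(z)}$. Write $f=f_++f_-$, where $f_+$ is entire and $f_-$ is the principal part at $0$. Since $x+d\ge1$, the only poles of $1/f$ are the $a_i$. Summing $K(y,y)$ over $y\ge x$ gives
$$\mathbf EN(x)=\frac1{(2\pi i)^2}\oint\!\!\oint\frac{f(z)}{f(w)}\frac{dz\,dw}{(z-w)^2}=\frac1{2\pi i}\oint\frac{f_+'(w)}{f(w)}\,dw. \tag{9}$$

Let $W$ be $\psi((-1,1))$ together with its complex conjugate, oriented counterclockwise around the $a_i$. Let $Z$ be $\psi(e^{i\omega}(-1,1))$ together with its conjugate, oriented counterclockwise around $0$. They cross only at $z_0$ and $\bar z_0$. Put
$$\mathcal C(w)=\frac1{2\pi i}\int_Z\frac{f(z)\,dz}{z-w}.$$
Let $\epsilon(w)=1$ on the side of $Z$ containing $0$, and $\epsilon(w)=-1$ on the other side. By residues,
$$\mathcal C=f_+\ \text{ where }\epsilon=1,\qquad\mathcal C=-f_-\ \text{ where }\epsilon=-1. \tag{10}$$

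Deform the last contour in (9) to $W$, closed by a vertical segment far to the right. Where $\epsilon=-1$, substitute $f_+'=f'-f_-'$. The term $f'/f$ integrates to $S(z_0)-\overline{S(z_0)}=2\pi iH(x)$. Sending the segment to infinity leaves
$$\mathbf EN(x)-H(x)=-\frac1{4\pi^2}\int_W\frac{dw}{f(w)}\int_Z\frac{f(z)\,dz}{(z-w)^2}. \tag{11}$$

*Proof of Theorem 1.6(1).* Let $\mu=e^{-\zeta(p)^2}dp$ on $(-1,1)$, and let $\nu=e^{\zeta(q)^2}dq$ on $e^{i\omega}(-1,1)$. At radius $\tanh s$, both densities have modulus
$$g(s)=(1+\sin^2\omega\,\sinh^22s)^{-1/2}.$$
By Young's inequality, $\|\mu\|^2$ and $\|\nu\|^2$ are at most
$$\iint\frac{g(s)g(s')\,ds\,ds'}{\cosh^2(s-s')}\le2\int_{\mathbb R}g^2=\int_{-1}^1\frac{du}{1-u^2\cos^2\omega}=:J,$$
where we substituted $u=\tanh2s$.

Pull (11) back by $\psi_1=\psi$ and $\psi_2(p)=\overline{\psi(\bar p)}$, whose images are disjoint. The resulting measures are $\mu$, $\nu$ and their reflections, up to factors of modulus one. By Theorem 2.3, the kernels $U_{ij}$ contribute at most $2J/(4\pi^2)$ in absolute value. The two singular terms are complex conjugates of each other. They contribute $\pm2\operatorname{Re}I/(4\pi^2)$, where
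$$I=\int d\mu(p)\int\frac{d\nu(q)}{(p-q)^2}.$$

Apply Theorem 2.3 again, now to the single map $\zeta$. It gives $|I-I_0|\le J$, where
$$I_0=\int e^{-\xi^2}d\xi\int\frac{e^{\eta^2}d\eta}{(\eta-\xi)^2}$$
is taken over the $\zeta$-images of the two diameters. Since $g<1$ away from $0$, these images lie in the sectors $\operatorname{Re}\xi^2>0$ and $\operatorname{Re}\eta^2<0$. The inner integral continues analytically across its contour from either side. So we may straighten the contours, within their sectors, to the real and imaginary axes. For real $\xi\ne0$ the inner integral is then purely imaginary, by the symmetry $\eta\mapsto\bar\eta$. Hence $\operatorname{Re}I_0=0$ and $|\operatorname{Re}I|\le J$.

Altogether $|\mathbf EN(x)-H(x)|\le J/\pi^2$. For $\pi/6\le\omega\le5\pi/6$,
$$J\le\tfrac4{\sqrt3}\ln(2+\sqrt3)<3.05<0.31\,\pi^2.\qquad∎$$

**Corollary 4.2.** *Let $k\in[d]$, let $x\ge1-k$ be an integer, and let $b\in[k-\frac56,k-\frac16]$. If $H(x)\le b$, then $\mathbf EN(x)\le b+0.31$. If $H(x)\ge b$, then $\mathbf EN(x)\ge b-0.31$.*

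*Proof.* By Lemma 3.1(4) we can change $t$ until $H(x)=b$. Both $H(x)$ and $\mathbf EN(x)$ are nondecreasing in $t$. ∎

*Proof of Theorem 1.6(2).* If $x\le-d$, then $N(x)=H(x)=-x$. Otherwise both lie in $[\max\{0,-x\},d]$. On each side of $H(x)$, within distance $\frac13$, there is either an endpoint of this interval or a level $b$ allowed in Corollary 4.2. Finally $\frac13+0.31<\frac23$. ∎

### 4.3 The variance

We now prove Theorem 1.6(3), so $\omega=\pi/2$. Scale $f$ by a positive constant so that $|f(z_0)|=1$. For a function $\varphi$, write $\Delta\varphi=\varphi(w)-\varphi(\tilde w)$.

**An integral formula.** Summing geometric series in Theorem 2.1 and integrating out the two $z$ variables gives
$$\sum_{y,y'\ge x}K(y,y')K(y',y)=\frac1{(2\pi i)^2}\oint\!\!\oint\frac{(\Delta f_+)^2}{f(w)f(\tilde w)}\frac{dw\,d\tilde w}{(w-\tilde w)^2}.$$
If $(\Delta f_+)^2$ is replaced by $\Delta f_+\Delta f$, the right side becomes (9). To see this, use nested circles and the identity $\Delta f/(f(w)f(\tilde w))=1/f(\tilde w)-1/f(w)$. Therefore
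$$\mathbf{Var}\,N(x)=-\frac1{4\pi^2}\oint\!\!\oint\frac{\Delta f_+\,\Delta f_-}{f(w)f(\tilde w)}\frac{dw\,d\tilde w}{(w-\tilde w)^2}. \tag{12}$$
In each variable, the integrand is holomorphic off the $a_i$.

For $|\operatorname{Im}s|<\pi/4$ we have $f(\psi(\tanh s))=f(z_0)\cosh2s$. Let $\widetilde W$ consist of the curve $\psi(\tanh(\mathbb R+i\pi/8))$ and its conjugate, oriented like $W$. It crosses $Z$ at right angles, at $\tilde z_0=\psi(i\tan\frac\pi8)$ and at its conjugate. The four half-curves of $W$ and $\widetilde W$ are disjoint. They reach $0$ at distinct angles and $+\infty$ at distinct heights.

We deform (12) to $W\times\widetilde W$. The closing segments contribute nothing in the limit. Indeed, far to the right in a horizontal strip, the integrand is at most $e^{-\min(\operatorname{Re}w,\operatorname{Re}\tilde w)/2}(1+|w-\tilde w|)^{-2}$ times a constant depending on $a$ and $x$.

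By (10),
$$\frac{\Delta f_+\Delta f_-}{f(w)f(\tilde w)}=-\mathbf 1[\epsilon(w)\ne\epsilon(\tilde w)]+\frac{\epsilon(w)\Delta\mathcal C}{f(\tilde w)}-\frac{\epsilon(\tilde w)\Delta\mathcal C}{f(w)}-\frac{(\Delta\mathcal C)^2}{f(w)f(\tilde w)}. \tag{13}$$
Each of the four resulting integrals converges absolutely. We show that the first gives the main term and that the others are $O(1)$.

**Distortion estimates.** Transport the metric $d\ell=|dp|/(1-|p|^2)$ to $D$ and to its mirror image. Let $\varrho$ be the resulting distance, taken to be infinite between the two halves. Let $\varrho_0$ be the distance to $\{z_0,\bar z_0\}$. We use four estimates.

(a) We have $|f|\asymp e^{2\varrho_0}$ on $W\cup\widetilde W$, and $|f|\asymp e^{-2\varrho_0}$ on $Z$. Also $\varrho(W,\widetilde W)\gtrsim1$. These follow from the parametrizations, which do not depend on $a$ or $x$.

(b) For any two points $y,y'$,
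$$\frac{|dy|\,|dy'|}{|y-y'|^2}\le\coth^2\varrho(y,y')\,d\ell\,d\ell'.$$
This follows from the pointwise bound in Theorem 2.3.

(c) If $y,y'$ lie in opposite halves, the left side of (b) is at most $M^{-1/12}e^{\varrho_0(y)}d\ell\,d\ell'$. To see this, put $\delta(y)=|dy|/(2|\operatorname{Im}y|\,d\ell)$. The left side is at most $\delta(y)\delta(y')\,d\ell\,d\ell'$. The Schwarz–Pick lemma gives $\delta\le1$, and together with Koebe's distortion theorem it gives $|d\ln\delta|\le6\,d\ell$. By (8), $\delta(z_0)=M^{-1/2}$. Now use $\delta\le\delta^{1/6}$.

(d) Let $m(y)=(y-z_0)/(y-\bar z_0)$. Koebe's theorems, applied to the univalent function $m\circ\psi$, give
$$|d\log m|\le4\coth\varrho(y,z_0)\,d\ell\ \text{ on }D,\qquad|m(\tilde z_0)|\asymp M^{-1/2}.$$
The same holds with $z_0$ and $\tilde z_0$ exchanged.

**The first term.** The integral of $(w-\tilde w)^{-2}$ over a product of two arcs is a logarithm of the cross-ratio of their endpoints. So the first term of (13) contributes
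$$-\frac4{4\pi^2}\ln|m(\tilde z_0)|=\frac{\ln M}{2\pi^2}+O(1)$$
to the real part of (12).

**The last term.** We have
$$\frac{\Delta\mathcal C}{w-\tilde w}=\frac1{2\pi i}\int_Z\frac{f(z)\,dz}{(z-w)(z-\tilde w)}. \tag{14}$$
By (b), the contribution of the last term is at most
$$\iint\Big(\int_Z|f(z)|\coth\varrho(z,w)\coth\varrho(z,\tilde w)\,d\ell(z)\Big)^2\frac{d\ell(w)\,d\ell(\tilde w)}{|f(w)f(\tilde w)|}.$$
Since $\varrho(w,\tilde w)\gtrsim1$, one of the two coth factors is always bounded. So the inner integral is
$$O\big(1+\ln^+(1/\varrho(w,Z))+\ln^+(1/\varrho(\tilde w,Z))\big).$$
By (a), the whole expression is $O(1)$.

**The middle terms.** We treat the second term of (13); the third is handled in the same way with $W$ and $\widetilde W$ exchanged. For $y\notin W$, put
$$L(y)=\int_W\epsilon(w)\Big(\frac1{w-y}-\frac1{w+1}\Big)dw .$$
Integrating explicitly gives $L'=-2m'/m$ and $\operatorname{Re}L=-2\ln|m|$. Also $L(\bar y)=-\overline{L(y)}$, and $L$ jumps by $\pm2\pi i$ across $W$. By (14) and partial fractions, the integral of the second term is
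$$\frac1{2\pi i}\int_{\widetilde W}\int_Z\frac{f(z)}{f(\tilde w)}\,\frac{L(\tilde w)-L(z)}{(z-\tilde w)^2}\,dz\,d\tilde w. \tag{15}$$

Let $y$ lie on the upper half of $Z$ or $\widetilde W$. Integrate (d) along that curve from $\tilde z_0$ to $y$, with a detour around $z_0$ if needed. This gives
$$|L(y)-L(\tilde z_0)|\lesssim\varrho(y,\tilde z_0)\,\big(1+\ln^+(1/\varrho(y,z_0))\big). \tag{16}$$

Suppose first that $z$ and $\tilde w$ lie in the same half, say the upper one. The curves cross at right angles, so near the crossing $\varrho(z,\tilde w)\gtrsim\varrho(z,\tilde z_0)+\varrho(\tilde w,\tilde z_0)$. By (b) and (16), the integrand of (15) there is $O(1/\varrho(z,\tilde w))\,d\ell\,d\ell'$, which is integrable. The logarithmic singularity at $z=z_0$ is integrable too, and (a) controls the tails. So this part is $O(1)$.

If $z$ and $\tilde w$ lie in opposite halves, the bound on $|L(\tilde w)-L(z)|$ acquires the extra term
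$$\big|L(\tilde z_0)-L(\overline{\tilde z_0})\big|=4\big|\ln|m(\tilde z_0)|\big|\lesssim1+\ln M.$$
By (a) and (c), this part is $O(M^{-1/12}(1+\ln M))=O(1)$. This completes the proof of Theorem 1.6. ∎

## 5 Concentration of the Schur–Weyl distribution

Extend $N$ to real arguments by $N(y)=\#\{i:\lambda_i-i+u_i\ge y\}$, where the $u_i$ are independent and uniform on $[0,1)$. Call an integer $x$ *occupied* if $x=\lambda_i-i$ for some $i$, and let $\rho(x)$ be the probability of this. Then $\mathbf EN(y)$ is continuous, with slope $-\rho(x)$ on $(x,x+1)$.

**Theorem 5.1.** *For every real $y\ge-d$, $N(y)$ is a Bernoulli sum. Suppose $x\ge-d$ is an integer and $x<y<x+1$. Then the law of $N(x+1)$, given that $x$ is occupied, is a mixture of laws obtained from $N(y)$ by deleting at most one summand.*

The proof is in Section 6. We use the theorem as follows.

**Corollary 5.2.** *For $y,y'\ge-d$,*
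$$|\mathbf{Var}N(y)-\mathbf{Var}N(y')|\le|\mathbf EN(y)-\mathbf EN(y')|.$$
*For $x,y$ as in Theorem 5.1,*
$$\rho(x)\min_{m\in\{k-1,k\}}\Pr[N(y)=m]\ \le\ \Pr[\lambda_k-k=x]\ \lesssim\ \frac{\rho(x)}{\sqrt{1+\mathbf{Var}N(y)}}.$$

*Proof.* Let $e$ be the mean of the conditional law in Theorem 5.1. Then $\mathbf EN(y)-1\le e\le\mathbf EN(y)$. The derivative of $\mathbf{Var}N(y)$ is $-\rho(x)(2e+1-2\mathbf EN(y))$, which has modulus at most $\rho(x)$. This proves the first claim.

Next, $\Pr[\lambda_k-k=x]/\rho(x)$ is the mass of the conditional law at $k-1$. Let $(q_m)$ be one of the laws in the mixture. Its variance is at least $\mathbf{Var}N(y)-\frac14$, so Lemma 2.4(3) gives the upper bound. By unimodality, $q_{k-1}\ge q_{k-2}$ or $q_{k-1}\ge q_k$. Since $\Pr[N(y)=m]$ is a convex combination of $q_m$ and $q_{m-1}$, the lower bound follows. ∎

### 5.1 The Poissonized model

**Proposition 5.3.** *Suppose $\gamma_k=j-\frac12$ for an integer $j\ge1$. Evaluate (1) at $x=j-k$, and put $\Lambda=\sqrt{1+\ln M}/\theta$. Then $\mathbf{Var}\,\lambda_k\asymp\Lambda^2$, and $\Pr[|\lambda_k-\gamma_k|\ge s\Lambda]\le Ce^{-cs}$ for absolute constants $C,c>0$.*

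By (8), $M\ge1$ here, so this proposition implies Theorem 1.5.

*Proof.* Put $V=1+\ln M$. Call $y\ge-k$ *central* if $\mathbf EN(y)\in[k-0.9,k-0.1]$. By Theorem 1.6, $x$ is central and $1+\mathbf{Var}N(x)\asymp V$. By Corollary 5.2, $1+\mathbf{Var}N(y)\asymp V$ for every central $y$. Lemmas 2.4 and 2.5 then give
$$\Pr[N(y)=k-1]\gtrsim V^{-1/2},\qquad\Pr[N(y)=k]\gtrsim V^{-1/2}\qquad(y\text{ central}). \tag{17}$$
Let $p^*$ be the largest atom of $\lambda_k$, which is log-concave by Theorem 2.2. We show that $p^*\asymp1/\Lambda$.

*The slope of $H$.* Let $[y^-,y^+]$ be the set of real $y\ge1-k$ with $k-\frac56\le H(y)\le k-\frac16$. Write $\theta(y)$ and $M(y)$ for the quantities (1) at $y$. On this interval, (8) gives $M(y)\ge\frac12$. Since $z'(y)=1/\Phi'(z(y))$,
$$|\theta'(y)|\le\frac{\sin^2\theta(y)}{M(y)}\le2\theta(y)^2 .$$
So $1/\theta(y)$ is $2$-Lipschitz there. The integral of $\theta(y)$ over the part of the interval on either side of $x$ is at most $\pi/3$. If that part has length $l$, it follows that $\frac12\ln(1+2\theta l)\le\pi/3$. Hence $y^+-y^-\lesssim1/\theta$. The Lipschitz bound also shows that $H$ drops by less than $0.04$ on $[x,x+\frac1{10\theta}]$.

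*The lower bound on $p^*$.* Put $x^+=\lceil y^+\rceil$ and $x^-=\lceil y^-\rceil-1$. Corollary 4.2 gives
$$\mathbf EN(x^+)<k-0.52,\qquad\mathbf EN(x^-)>k-0.48 .$$
(If $x^-=-k$, the second inequality holds because $N(-k)\ge k$.) So $\mathbf EN(y)$ crosses $[k-0.52,k-0.48]$ within an interval of length $O(1/\theta)$. Some central non-integer $y$ therefore has $\rho(\lfloor y\rfloor)\gtrsim\theta$. Corollary 5.2 and (17) give $p^*\gtrsim\theta/\sqrt V=1/\Lambda$.

*The upper bound on $p^*$.* By Theorem 1.6(1), every integer in $[x,x+\frac1{10\theta}]$ is central. The sum of $\rho$ over these integers is thus at most $2$. So one of them, $x'$, has $\rho(x')\lesssim\theta$. By Lemma 2.5, the events $\lambda_k-k\ge x'$ and $\lambda_k-k<x'$ both have probability $\gtrsim1$. Lemma 2.4(1) and Corollary 5.2, with $y\downarrow x'$, give
$$p^*\lesssim\Pr[\lambda_k-k=x']\lesssim1/\Lambda.$$

*Conclusion.* Since $x$ is central, both $\Pr[\lambda_k\ge j]$ and $\Pr[\lambda_k\le j-1]$ are $\gtrsim1$. So $\mathbf{Var}\,\lambda_k\gtrsim1$, and Lemma 2.4(3) gives the variance. By Lemma 2.4(2), the same two bounds place the mode within $O(\Lambda)$ of $\gamma_k$. Applying Lemma 2.4(2) once more gives the tail bound. ∎

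### 5.2 Words of fixed length

*Proof of Theorem 1.3.* Write $\sigma_k(t)$ for $\sigma_k$ with $t$ in place of $n$. It is nondecreasing in $t$. By Proposition 5.3 and Lemma 3.2, the claimed tail bound holds in the Poissonized model at each time $\tau_j$ of Lemma 3.3.

Set $\tau_0=0$, and choose $j\ge0$ with $\tau_j\le n<\tau_{j+1}$. Then $\gamma_k(\tau_{j+1})\le\gamma_k(n)+1$. We also have $\sigma_k(\tau_{j+1})\lesssim\sigma_k(n)$. For $j\ge1$ this follows from $\tau_{j+1}\lesssim\tau_j\le n$, and for $j=0$ it follows from $\sigma_k(\tau_1)^2\le\frac32$.

The diagram grows with time, so the upper tail bound at time $\tau_{j+1}$ gives the one at time $n$. Likewise, the lower tail bound at time $\tau_j$ gives the one at time $n$. For $j=0$ the lower tail bound is trivial, since $\gamma_k(n)\le\frac12$.

Finally, a $\mathrm{Poisson}(n)$ variable has median $n$, and $\lambda_k$ is nondecreasing as letters are appended. So each one-sided tail probability under $\mathrm{SW}^n(\alpha)$ is at most twice its Poissonized counterpart. ∎

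*Proof of Corollary 1.7.* Theorem 1.3 gives $\mathbf E(\lambda_k-\gamma_k)^2\lesssim1+\gamma_k$. Hence $\gamma_k\le2\mathbf E\lambda_k+O(1)$, and $\sum_k(1+\gamma_k)\lesssim n$. This proves the first bound, and Cauchy–Schwarz gives the second. For the third, use
$$(\sqrt{\lambda_k}-\sqrt{\gamma_k})^2\le\min\{|\lambda_k-\gamma_k|,\ (\lambda_k-\gamma_k)^2/\gamma_k\}.$$
The right side has mean $O(1)$, by the first expression if $\gamma_k\le1$ and by the second otherwise. ∎

## 6 The Bernoulli decomposition theorem

We use two classical facts from [GK02]. A square matrix with all minors nonnegative has real nonnegative eigenvalues. For $0<\eta<1$, all minors of the matrix $(\eta^{(i-j)^2})$ are positive.

**Lemma 6.1.** *Let $P,Q$ be real $d\times m$ matrices whose maximal minors $P_I,Q_I$ are nonnegative, and let $0\le l\le m$. Then $\sum_IP_IQ_I\,u^{|I\setminus[l]|}$ is identically zero or has only real roots.*

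*Proof.* If $l<d$, prepend $d-l$ zero columns to both matrices and increase $l$ to $d$. If $l>d$, replace the matrices by $P\oplus\mathrm{Id}_{l-d}$ and $Q\oplus\mathrm{Id}_{l-d}$, which multiplies the polynomial by $u^{l-d}$. So we may assume $l=d$, and that both matrices have rank $d$.

Multiply both on the right by $(\eta^{(i-j)^2})$, and let $\eta\to0$ at the end. By Hurwitz's theorem, we may thus assume that all maximal minors are positive. Row operations bring the matrices to the forms $(\mathrm{Id}\,|\,P')$ and $(\mathrm{Id}\,|\,Q')$. By Cauchy–Binet, the polynomial is a positive multiple of $\det(\mathrm{Id}+uP'Q'^{\mathsf T})$.

Let $O$ be the orthogonal matrix with nonzero entries $O_{i,d+1-i}=(-1)^{i-1}$. Every minor of $OP'$ equals a maximal minor of $(\mathrm{Id}\,|\,P')$, and similarly for $Q'$. So all minors of $OP'Q'^{\mathsf T}O^{\mathsf T}$ are nonnegative, and $P'Q'^{\mathsf T}$ has real eigenvalues. ∎

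*Proof of Theorem 5.1.* Put
$$G_0(u)=\mathbf E[u^{N(x+1)};\ x\text{ unoccupied}],\qquad G_1(u)=\mathbf E[u^{N(x+1)};\ x\text{ occupied}].$$
We claim that
$$G_0+(b+b'u)\,G_1\ \text{ has only real roots, for all }b,b'\ge0. \tag{18}$$

By the Jacobi–Trudi formula, the two factors $s_\lambda(a)$ and $\dim\lambda/|\lambda|!$ in (2) are the maximal minors of two matrices with $d$ rows. Their columns are indexed by the integers $\ge-d$, and $\lambda$ selects the columns $\lambda_i-i$ for $i\in[d]$. Truncate both matrices and duplicate column $x$ in each. In one matrix, multiply the two copies by $b$ and $b'$. All maximal minors remain nonnegative. Apply Lemma 6.1 with the cut between the two copies, and remove the truncation by Hurwitz's theorem. This proves (18).

For $y=x+1-s$ with $0\le s\le1$, the generating polynomial of $N(y)$ is $G=G_0+(1-s+su)G_1$. By (18), $N(y)$ is a Bernoulli sum. Letting $b\to\infty$ in (18) shows that $G_1$ also has only real roots. All these roots are nonpositive.

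Let $A(u)$ be the continuous argument of $G/G_1$ on $\mathbb H\cup(0,\infty)$ that vanishes on $(0,\infty)$. By (18), neither $G+bG_1$ nor $G+buG_1$ vanishes in $\mathbb H$ for any $b>0$. So $A(u)$ never equals $\pi$ or $\arg u-\pi$. By connectedness,
$$\arg u-\pi<A(u)<\pi\qquad(u\in\mathbb H).$$

Let $u$ tend to a negative number $u_0$ that is a root of neither polynomial. Then $A(u)/\pi$ tends to the number of roots of $G$ in $(u_0,0]$ minus the number of roots of $G_1$ there. This difference is therefore $0$ or $1$. After common factors are cancelled, the roots are thus simple and alternate, and the rightmost belongs to $G$. Hence
$$\frac{G_1(u)}{G(u)}=c_0+\sum_i\frac{c_i}{u-u_i}\qquad\text{with all }c_i\ge0,$$
where the $u_i$ are roots of $G$.

So $G_1$ is a nonnegative combination of $G$ and the polynomials $G/(u-u_i)$. Each linear factor of $G$ corresponds to one Bernoulli summand of $N(y)$. Normalizing at $u=1$ gives the required mixture. ∎
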